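# Logarithmic Delay and Logarithmic Mean-Rate Convergence in Single-Hop Networks with Analytic Utilities: An Extrapolation Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For joint congestion control and scheduling, Liu's Nesterovian method pairs an $O(1/K)$ utility gap with an $O(\sqrt K)$ queue-length bound and a convergence time polynomial in $K$. We make both of the latter logarithmic. We consider single-hop networks with strongly concave utilities, finitely many i.i.d. channel states of unknown distribution, and finitely many rate vectors per state. Convergence refers to the expected per-slot throughput, and constants may depend on the distribution. We prove the following.

i) For real-analytic utilities and every channel distribution, one algorithm attains utility gap $O(1/K)$, mean queue-length $O(\log K)$ and convergence time $O(\log K)$, without dropping packets.

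ii) For $C^{r+1}$ utilities, it attains the same gap and queue-length with convergence time $O(K^{1/r})$.

iii) There are networks on which neither logarithm nor the exponent $1/r$ can be improved.

iv) In multi-hop networks with analytic utilities and exactly controlled injections, backlog and convergence time can both be any function growing faster than $\log K$, for all distributions outside finitely many hyperplanes.

## 1. INTRODUCTION

A wireless controller that does not know the channel statistics is judged by its utility, its delay and its speed of convergence. Queue-length-based control algorithms (QCA) obtain a utility gap $O(1/K)$ with queue-length $O(K)$ [3]. Liu [1], following work on the heavy-ball method [2], added Nesterov momentum with parameter $\beta$. The main theorem of [1] states the queue-length bound $O((1-\beta)K)+O((1+\beta)\sqrt K)$, which is $O(\sqrt K)$ at best. That paper describes a three-way trade-off, in which two of the metrics improve at the expense of the third.

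Logarithmic delay by itself has long been attainable [4], but convergence has been harder to speed up. To our knowledge, all published convergence times for this problem with unknown statistics are polynomial in $K$ [1, 6, 8]. There is an apparent reason: $t$ samples determine the channel distribution only to accuracy $t^{-1/2}$.

Our starting point is that throughput depends on the *bias* of the scheduling decisions, and bias can be far smaller than sampling error. We expand an optimal randomized schedule in a Taylor series around a rough estimate of the distribution. We then replace each monomial by an unbiased estimate.

Three obstacles arise. First, optimal schedules are not unique, and they have kinks as functions of the distribution. Second, the extrapolated values must be valid probabilities, even at order $\log K$ with only $O(\log K)$ samples. Third, offered service must become delivered data while the queues stay short. Our contributions are as follows.

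- For single-hop networks with finitely many states and actions, we obtain gap $O(1/K)$ and mean queue-length $O(\log K)$ under the utility assumptions of [1] (Theorems 1 and 2).
- For the same algorithm, the expected per-slot throughput converges in $O(\log K)$ slots for analytic utilities, such as the function $\log(\epsilon+a)$ used in [1]. For $C^{r+1}$ utilities it converges in $O(K^{1/r})$ slots (Theorem 3). This is the principal new result. It holds at every channel distribution, with distribution-dependent constants and no nondegeneracy assumption.
- We give examples with matching lower bounds. We also show that conditional rates can need $\Omega(K)$ slots to settle in mean square, so logarithmic convergence has to be a statement about means (Theorem 4).
- We extend the result to multi-hop networks with analytic utilities, exactly controlled injections and almost every distribution, losing an arbitrarily slowly growing factor (Theorem 5).

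Section 2 discusses earlier work and Section 3 sets up the model. Section 4 contains the algorithm and its analysis. Section 5 treats multi-hop networks, and Section 6 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $e_m$ is a unit coordinate vector. We use multi-indices $\alpha$ in the usual way. The parameter $K\ge2$ is an integer and $k=\lceil\ln K\rceil$. Constants $C$ may change from line to line. They may depend on the network, the utilities, the channel distribution and the chosen window function, but never on $K$ or on time.

## 2. RELATED WORK

**Delay reduction:** Neely [4] obtained $O(\log K)$ delay and a matching lower bound. Huang and Neely [5] obtained $O(\log^2K)$ delay with place-holder bits, for polyhedral duals. Our threshold controller and delay lower bound follow the ideas of [4], and we do not claim the order of the delay by itself as new.

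**Convergence speed:** The convergence factor in [1] comes from a noise-free linearization. The two roots of [1, Eq. (43)] satisfy $(1-z_1)(1-z_2)=\lambda_i^*/K$, so that factor is at least $1-O(K^{-1/2})$ for every $\beta$. Under structural assumptions on the dual, Huang, Liu and Hao [6] combine $O(\log^2K)$ delay with a transient of $O(K^{2/3}\log K)$ slots.

For averages taken from slot 0, Neely obtained convergence time $O(K\log K)$ for single-link power control [7] and for utility maximization [8]. He also proved a matching converse on a curved rate region [9]. The converses in [8, 9] concern those running averages, so they do not conflict with our per-slot bounds.

**Bias correction: a primer:** To estimate $f(p)$, one can compute a pilot estimate $\tilde p$, expand $f$ at $\tilde p$, and estimate each $(p-\tilde p)^\alpha$ without bias from fresh samples. This is an established statistical method [10–13].

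A related subject is the simulation of an $f(p)$-coin from a $p$-coin. Nacu and Peres [14] showed that exponentially fast simulation corresponds to analyticity. Holtz, Nazarov and Peres [15] related polynomial rates to finite smoothness; see [16] for dice. Our dependence on smoothness is modeled on these results. They do not apply directly, because optimal scheduling probabilities have kinks and vanish on open sets.

We also borrow the identification of active constraints by thresholding [18]. Proposition 1 below is a multinomial form of known Maclaurin-type inequalities; see Tao [17] and the earlier work discussed there.

## 3. NETWORK MODEL AND PROBLEM FORMULATION

**Network model:** We use the single-hop model of [1], with $N$ links. The channel states $\pi[t]\in\{1,\dots,M\}$ are i.i.d. with unknown distribution $p$, and $\pi[t]$ is observed in slot $t$.

There is a finite set $\mathcal A$ of actions. Action $j$ is available in one state $m(j)$ and offers the rate vector $x_j\in[0,s^{\max}]^N$. Every state has an action. The service vector $s[t]$ lies in the convex hull of the rate vectors available in state $\pi[t]$. Let $X$ and $B$ be the matrices with columns $x_j$ and $e_{m(j)}$. The mean rate region is $\{Xy:y\ge0,\ By=p\}$.

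**Queues and sources:** With injections $a_n[t]$, the backlog and the delivered data are

$$q_n[t+1]=(q_n[t]+a_n[t]-s_n[t])^+,\qquad d_n[t]=\min\{s_n[t],\,q_n[t]+a_n[t]\}.$$

We treat two kinds of source.

- A *noisy* source is given a mean in $[0,a^{\max}]$, where $a^{\max}>2s^{\max}$. It makes an independent draw from a fixed law on the nonnegative integers with that mean and with second moment at most $A$. These are the moment conditions of [1].
- An *exact* source injects an integer chosen by the controller.

**Problem formulation:** Let $U(a)=\sum_nU_n(a_n)$, where each $U_n$ is increasing and $0<\phi\le-U_n''\le\Phi$ on $[0,a^{\max}]$. On an open interval containing $[0,a^{\max}]$, we assume one of the following.

- **(An)** Each $U_n$ is real-analytic.
- **(S$_r$)** Each $U_n$ is $C^{r+1}$, for an integer $r\ge1$.

Condition (S$_1$) is the assumption of [1]. Let $a^*$ maximize $U$ over the mean rate region, and define

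$$\operatorname{err}(a)=\|a-a^*\|^2+|U(a^*)-U(a)|.$$

Thus $\operatorname{err}=O(1/K)$ means rate error $O(1/\sqrt K)$ and utility gap $O(1/K)$, which is the accuracy considered in [1].

A family of algorithms indexed by $K$ **converges in $\tau(K)$ slots** at $p$ if, for some $C$, we have $\operatorname{err}(\mathbb E\,d[t])\le C/K$ for all $K$ and all $t\ge\tau(K)$.

## 4. AN EXTRAPOLATION APPROACH FOR STOCHASTIC NETWORK OPTIMIZATION

### 4.1 The Extrapolation Algorithm

For a distribution $v$ and a set $I\subseteq\mathcal A$, consider

$$\mathrm P(v,I):\quad\text{maximize }U(Xy)\quad\text{subject to }y\in\mathbb R_+^I,\ By=v.$$

Vectors in $\mathbb R^I$ are extended by zero. Let $Y(v,I)$ be the optimal set, and let $\mu_j(v)=\max\{y_j:y\in Y(v,\mathcal A)\}$.

Put $D_I=\{y\in\mathbb R^I:By=0\}$. For each $I$, fix a matrix $V$ with columns in $D_I$ such that the columns of $G=XV$ form a basis of $XD_I$. If $XD_I=\{0\}$, all terms involving $V$ or $G$ are absent. Let $\Delta(v)=\operatorname{diag}(v_{m(j)})_{j\in I}$.

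**Algorithm 1: Extrapolated scheduling with threshold congestion control.**

*Initialization:*

1. Choose an order $\ell$ and a finite window $W=W(K)$. Under (An), take $\ell=k$ and any $W$ with $W/\ln K\to\infty$. Under (S$_r$), take $\ell=r-1$ and $W\ge K^{1/r}$.

*Main loop, in slot $t$:*

2. *Sampling.* Let $h=\lfloor\min\{t,W\}/2\rfloor$. The pilot block consists of slots $t-2h,\dots,t-h-1$. The correction block consists of slots $t-h,\dots,t-1$. Call their empirical state distributions $\tilde p$ and $\hat p$.

3. *Support and anchor.* Let $I=\{j:\mu_j(\tilde p)>(k/h)^{1/8}\}$. Choose $\tilde y\in Y(\tilde p,I)$ maximizing $\min_{j\in I}\tilde y_j$, with a fixed tie-breaking rule. Set $\tilde\theta=\Delta(\tilde p)^{-1}\tilde y$.

4. *Local policy.* For $v\in\mathbb R^M$ near $\tilde p$, let $y^0(v)=\Delta(v)\tilde\theta$. Define $z(v)$, with $z(\tilde p)=0$, and $\theta(v)$ by
$$G^\top\nabla U\big(Xy^0(v)+Gz(v)\big)=0,\qquad\theta(v)=\Delta(v)^{-1}\big(y^0(v)+Vz(v)\big).\tag{1}$$

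5. *Extrapolation.* For $|\alpha|=i$, let $m_1,\dots,m_i$ list each state $m$ exactly $\alpha_m$ times. Let $T_\alpha$ be the average of $\prod_{l=1}^i(\mathbf 1\{\pi[u_l]=m_l\}-\tilde p_{m_l})$ over all ordered tuples of distinct slots $u_1,\dots,u_i$ in the correction block. With $T_0=1$, set
$$\hat\theta=\sum_{|\alpha|\le\ell}c_\alpha T_\alpha,\qquad c_\alpha=\partial^\alpha\theta(\tilde p)/\alpha!.\tag{2}$$

6. *Scheduler.* Among the actions $j\in I$ with $m(j)=\pi[t]$, choose $j$ with probability $\hat\theta_j$. Use a fixed default action instead if any of the following holds: $h\le\ell$; $\mathrm P(\tilde p,I)$ is infeasible; $\tilde y$ has a zero entry in $I$; $\hat\theta$ has a negative entry; no action of $I$ is available.

7. *Congestion controller.*
   - For noisy sources, start with empty queues. Request mean $a^{\max}$ if $q_n[t]<L$ and mean $0$ otherwise, where $L=s^{\max}+A\ln K/(a^{\max}-s^{\max})$.
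   - For exact sources, preload $\lceil s^{\max}\rceil+1$ packets and draw $\omega$ uniformly from $[0,1)$ once. Inject so that $\sum_{u\le t}a_n[u]=\lfloor\omega+\sum_{u<t}s_n[u]\rfloor$.

Two remarks show that these steps are well defined.

*1) The implicit function:* If $\tilde y$ is positive on $I$, its optimality gives $G^\top\nabla U(X\tilde y)=0$. The matrix $G^\top\nabla^2U\,G$ is negative definite, so (1) has a unique local solution.

*2) Normalization:* Since $B(y^0(v)+Vz(v))=v$, the entries of $\theta(v)$ belonging to any one state sum to 1 identically in $v$. The corresponding sums for $c_\alpha$ with $\alpha\ne0$ therefore vanish. Hence $\hat\theta$ also sums to 1 in each state represented in $I$.

### 4.2 Main Theoretical Results

Theorems 1–3 concern Algorithm 1 in the model of Section 3, under (An) or (S$_r$). They hold for **every** distribution $p$.

**THEOREM 1 (QUEUE-LENGTH).** *With noisy sources, for all $t$,*
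$$\mathbb E\|q[t]\|_1\le N\big(L+(A/a^{\max})^2\big)=O(\log K).$$
*With exact sources, $q_n[t]\le\lceil s^{\max}\rceil+2$ for all $n$ and $t$.*

**THEOREM 2 (UTILITY-OPTIMALITY).** *Almost surely, every limit point $\bar a$ of $\frac1T\sum_{t<T}a[t]$ satisfies $\operatorname{err}(\bar a)\le C/K$.*

For the next result, let $\sigma[t]=\mathbb E\{s[t]\mid\pi[0],\dots,\pi[t-1]\}$ be the conditional service rate.

**THEOREM 3 (CONVERGENCE TIME).** *There is a constant $C$, depending on $p$, such that whenever $h=\lfloor\min\{t,W\}/2\rfloor\ge C\ln K$,*
$$\operatorname{err}(\mathbb E\,d[t])\le\begin{cases}C/K&\text{under (An)},\\ C(1/K+h^{-r})&\text{under (S}_r),\end{cases}\tag{3}$$
$$\mathbb E\|\sigma[t]-a^*\|^2\le C(1/K+1/h).\tag{4}$$
*Hence Algorithm 1 converges in $O(\log K)$ slots under (An), and in $O(K^{1/r})$ slots under (S$_r$).*

*With exact sources, $\mathbb E\,a[t+1]=\mathbb E\,d[t]$ and $\mathbb E\{a[t+1]\mid\pi[0],\dots,\pi[t-1]\}=\sigma[t]$. The injection rates then obey the same bounds.*

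The proof uses the channel law only in slots $t-2h,\dots,t$. So if the distribution changes to $p$ at an unknown time, these bounds hold again $W$ slots later.

**THEOREM 4 (LOWER BOUNDS).** *The following hold for every causal, possibly randomized, family of algorithms that does not know $p$.*

*(a) There is a single link with a Poisson source on which long-run mean throughput within $O(1/K)$ of optimal forces $\limsup_t\mathbb E\,q[t]=\Omega(\log K)$.*

*(b) There is a two-link, two-state network satisfying (An) with these properties.*

- *(i) There are two distributions such that any convergence time valid at both is $\Omega(\log K)$.*
- *(ii) Suppose $s[t]$ depends only on $t$, on $\pi[t-W],\dots,\pi[t]$ and on independent randomness. Then convergence at every distribution forces $W/\ln K\to\infty$.*
- *(iii) Suppose that, in slot $t_K$, either $\sigma$ or the requested mean injection vector has mean-square distance $O(1/K)$ from $a^*$ at every distribution. Then $t_K=\Omega(K)$.*

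*(c) For each $r\ge1$, there is a two-link, two-state network satisfying (S$_r$) on which convergence in $O(K^\nu)$ slots at every distribution is impossible for $\nu<1/r$. This holds even if the constants depend on the distribution.*

### 4.3 Discussions

**1) The three-way trade-off:** Table 1 compares guarantees at utility gap $O(1/K)$. The cited papers measure convergence in different ways, as the last column indicates. For analytic utilities and mean rates, Theorems 1–4 show that the best general orders for delay and convergence can be attained together.

*Table 1: Guarantees at utility gap $O(1/K)$.*

| Method | Queue-length or delay | Convergence time | Quantity that converges |
|---|---|---|---|
| Nesterovian [1], as stated | $O(\sqrt K)$ | order $\sqrt K$ or more | linearized dynamics |
| Dual learning [6] | $O(\log^2K)$ | $O(K^{2/3}\log K)$ | multiplier |
| Frank–Wolfe [8] | not modeled | $O(K\log K)$ | running average |
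| Algorithm 1, (S$_r$) | $O(\log K)$ | $O(K^{1/r})$ | per-slot mean |
| Algorithm 1, (An) | $O(\log K)$ | $O(\log K)$ | per-slot mean |

**2) Why mean rates:** Convergence in [1] is phrased in terms of the requested mean injection rate. By Theorem 4(b)(iii), no algorithm makes that rate settle in mean square in $o(K)$ slots on all fading networks. For the conditional service rate, (4) with $W\ge K$ attains the optimal order $K$.

**3) Limitations:** The constants in Theorems 2 and 3 are not uniform in $p$, and can be large near a distribution where the optimal support changes. The scheduler is centralized. It solves convex and linear programs and evaluates up to $(\ell+1)^M$ Taylor terms, so a slot costs more computation than in [1].

### 4.4 Proofs of the Main Theorems

**Proof of Theorem 1.** The scheduler never reads the queues, so we may condition on the entire service sequence. We drop the link index.

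*Step 1): Exact sources.* Let $S[t]=\sum_{u<t}s[u]$. By induction,
$$q[t]+a[t]=q[0]+\lfloor\omega+S[t]\rfloor-S[t]\in(\lceil s^{\max}\rceil,\lceil s^{\max}\rceil+2),$$
and $d[t]=s[t]$. This proves the bound. Since $\mathbb E\lfloor\omega+x\rfloor=x$, averaging $a[t+1]$ over $\omega$ gives $s[t]$. This also proves the identities at the end of Theorem 3.

*Step 2): Overshoot for noisy sources.* Write $a[u]=b[u]\mathbf 1\{q[u]<L\}$, where the $b[u]$ are i.i.d. with mean $a^{\max}$. Call slot $u$ *active* if $q[u]<L$. Fix $t$ and put $H_u=L-q[u]+\sum_{v=u}^{t-1}s[v]$.

If $q[t]>L$ and $u$ is the last active slot before $t$, then $q[t]-L=b[u]-H_u$. Hence
$$(q[t]-L)^+\le\sum_{u<t}\mathbf 1\{u\text{ active}\}(b[u]-H_u)^+.$$
We have $H_{u+1}\le H_u-a[u]$, and $H_u>0$ in active slots. For an integer $i\ge0$, the active slots with $H_u\in(i,i+1]$ therefore cease once one of them has $b[u]\ge1$. Their expected number is at most $1/\Pr\{b\ge1\}$, which is at most $A/(a^{\max})^2$ by Cauchy–Schwarz. Since $b[u]$ is independent of $q[u]$,
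$$\mathbb E(q[t]-L)^+\le\frac A{(a^{\max})^2}\sum_{i\ge0}\mathbb E(b-i)^+=\frac A{(a^{\max})^2}\,\mathbb E\frac{b(b+1)}2\le\Big(\frac A{a^{\max}}\Big)^2.\qquad\square$$

**Proof of Theorem 3.** States with $p_m=0$ never occur and their actions never enter $I$, so we delete them. We assume $h\ge C_0k$, where the constant $C_0$ will be enlarged finitely many times.

*Step 1): Unused service.* For noisy sources, let $\eta=(a^{\max}-s^{\max})/A$ and $\rho=e^{-\eta^2A/2}<1$. As $b\ge0$, we have $\mathbb Ee^{-\eta b}\le\exp(-\eta a^{\max}+\eta^2A/2)$. Also $e^{-\eta(L-s^{\max})}=1/K$. Treating the cases $q_n[t]<L$ and $q_n[t]\ge L$ separately gives
$$\mathbb E\{e^{-\eta q_n[t+1]}\mid\text{past}\}\le\rho\,e^{-\eta q_n[t]}+1/K.\tag{5}$$
Service is unused only if the queue ends the slot empty, so
$$0\le s_n[t]-d_n[t]\le s^{\max}e^{-\eta q_n[t+1]}.\tag{6}$$
Iterating (5) and using $t\ge C_0k$ yields
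$$\|\mathbb E\,s[t]-\mathbb E\,d[t]\|\le C(\rho^t+1/K)\le C/K.\tag{7}$$
For exact sources the left side is zero.

*Step 2): Identifying the support.* We use Hoffman's bound [19]. For a fixed matrix $E$, any two nonempty polyhedra $\{y\ge0:Ey=b\}$ and $\{y\ge0:Ey=b'\}$ are within Hausdorff distance $C_E\|b-b'\|$.

**LEMMA 1.** *If $\mathrm P(v,I)$ and $\mathrm P(v',I)$ are feasible, then $Y(v,I)$ and $Y(v',I)$ are within Hausdorff distance $C\|v-v'\|_1^{1/2}$.*

*Proof.* Let $a,a'$ be the unique optimal rate vectors, and let $\delta=\|v-v'\|_1\le2$. By Hoffman's bound, some rate $\bar a$ feasible for $v$ is within $C\delta$ of $a'$. Likewise, some rate $\bar a'$ feasible for $v'$ is within $C\delta$ of $a$. Then
$$U(\bar a)\ge U(a')-C\delta\ge U(\bar a')-C\delta\ge U(a)-2C\delta.$$
Strong concavity and the optimality of $a$ give $\frac\phi2\|\bar a-a\|^2\le U(a)-U(\bar a)$. Thus $\|a-a'\|\le C\sqrt\delta$. Now apply Hoffman's bound to $Y(v,I)=\{y\in\mathbb R^I_+:By=v,\ Xy=a\}$. $\square$

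Let $J=\{j:\mu_j(p)>0\}$. Then $Y(p,J)=Y(p,\mathcal A)$. By convexity, this set contains a point $y^\circ$ that is positive on $J$. Put $\gamma=\frac12\min_{j\in J}y^\circ_j$ and
$$\mathcal E_1=\{\|\tilde p-p\|_1\le M\sqrt{k/h}\}.$$
Hoeffding's inequality gives $\Pr(\mathcal E_1^c)\le2M/K^2$.

**LEMMA 2.** *On $\mathcal E_1$, we have $I=J$, the problem $\mathrm P(\tilde p,J)$ is feasible, and $\tilde\theta_j\ge\tilde y_j\ge\gamma$ for all $j\in J$.*

*Proof.* Lemma 1 gives $|\mu_j(\tilde p)-\mu_j(p)|\le C(k/h)^{1/4}$. For large $C_0$,
$$C(k/h)^{1/4}<(k/h)^{1/8}<\min_{j\in J}\mu_j(p)-C(k/h)^{1/4},$$
so $I=J$. Every state has an action in $J$, which gives feasibility. By Lemma 1 again, $Y(\tilde p,J)$ contains a point within $\gamma$ of $y^\circ$. The choice of $\tilde y$ finishes the proof. $\square$

*Step 3): The local policy is exact at $p$.* The policy $\theta(v)$ need not be optimal for general $v$. We need only that it is smooth and that it is optimal at $v=p$. This is why no nondegeneracy assumption is required.

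**LEMMA 3.** *There are deterministic constants $\Lambda,\kappa>0$, independent of all sufficiently large $C_0$, such that on $\mathcal E_1$:*

- *(a) $X\Delta(p)\theta(p)=a^*$ and $\|\theta(p)-\tilde\theta\|\le\Lambda\|p-\tilde p\|_1$.*
- *(b) $\|c_\alpha\|\le\Lambda\kappa^{-|\alpha|}$ for $|\alpha|\le\ell$.*
- *(c) $\|\theta(p)-\sum_{|\alpha|\le\ell}c_\alpha(p-\tilde p)^\alpha\|$ is at most $\Lambda/K$ under (An), and at most $\Lambda\|p-\tilde p\|_1^r$ under (S$_r$).*

*Proof.* Since $y^\circ$ is optimal and positive on $J$,
$$\nabla U(a^*)^\top Xy=0\qquad\text{for all }y\in D_J.\tag{8}$$
Apply the implicit function theorem to $G^\top\nabla U(u+Gz)=0$ at $(u,z)=(a^*,0)$. It gives neighborhoods $\mathcal U$ of $a^*$ and $\mathcal Z$ of $0$ such that each $u\in\mathcal U$ has a unique solution $\psi(u)\in\mathcal Z$. Under (S$_r$), after shrinking $\mathcal U$, the map $\psi$ has bounded derivatives up to order $r$. Under (An), we take complex neighborhoods, and $\psi$ is bounded and holomorphic. None of these objects depends on the samples.

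The linear map $y^0$ has bounded norm, and $y^0(\tilde p)=\tilde y$. By Lemma 1, $\|X\tilde y-a^*\|\le C(k/h)^{1/4}$. So there is a fixed $\kappa>0$ such that, for large $C_0$, every $v$ with $\|v-\tilde p\|_\infty\le\kappa$ satisfies $Xy^0(v)\in\mathcal U$ and $|v_m|\ge p_m/4$. We may also assume $\|p-\tilde p\|_1\le\kappa/e$.

As $\tilde y$ is optimal and positive on $J$, uniqueness gives $\psi(X\tilde y)=0$. Thus $z(v)=\psi(Xy^0(v))$ and $\theta(\tilde p)=\tilde\theta$. On the stated set of $v$, the map $\theta$ is uniformly bounded in $C^r$, or is holomorphic and uniformly bounded.

Taylor's theorem or Cauchy's estimates now give (b), (c) and the second part of (a). Under (An), the remainder in (c) is at most $\Lambda\sum_{i>k}(\|p-\tilde p\|_1/\kappa)^i\le\Lambda e^{-k}$.

Finally, $y^\circ-y^0(p)\in D_J$, so $a^*=Xy^0(p)+Gz$ for some $z$. Since $G$ has full column rank, $\|z\|\le C\|a^*-Xy^0(p)\|\le C(k/h)^{1/4}$, and hence $z\in\mathcal Z$. By (8) and uniqueness, $z=z(p)$. This proves the first part of (a). $\square$

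*Step 4): The extrapolated values are probabilities.* The following bound is proved in Appendix A.

**PROPOSITION 1.** *Let $\delta=\|\hat p-\tilde p\|_1$. For $1\le|\alpha|=i\le h$, on every sample path,*
$$|T_\alpha|\le\big(e(\delta+2\sqrt{i/h})\big)^i.$$

There are at most $M^i$ multi-indices of order $i$. So on $\mathcal E_1$,
$$\|\hat\theta-\tilde\theta\|\le\Lambda\sum_{i=1}^{\ell}\Big(\frac{eM}\kappa\big(\delta+2\sqrt{i/h}\big)\Big)^i.\tag{9}$$
Since $\delta\le2$, $\ell\le h$ and $\ell=O(k)$, there is a constant $C_1\ge1$, independent of $C_0$, with
$$\|\hat\theta\|\le C_1^k\qquad\text{on }\mathcal E_1.\tag{10}$$

Let $\mathcal E_2=\{\|\hat p-p\|_1\le\varepsilon_0\}$. Choose the constant $\varepsilon_0$ small and then $C_0$ large. On $\mathcal E_1\cap\mathcal E_2$, each base in (9) is then at most $1/2$. Bounding the $i$-th term by $2^{1-i}$ times its base gives
$$\|\hat\theta-\tilde\theta\|\le C(\delta+h^{-1/2})\le\gamma/2.\tag{11}$$
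On this event the default action is not used, and $\sigma[t]=X\Delta(p)\hat\theta$. After enlarging $C_0$ once more, Hoeffding's inequality gives
$$\Pr(\mathcal E_2^c)\le2Me^{-2h\varepsilon_0^2/M^2}\le C_1^{-k}/K.\tag{12}$$

*Step 5): The bias.* By (10), (12) and the bound on $\Pr(\mathcal E_1^c)$,
$$\mathbb E\,s[t]-a^*=g+O(1/K),\qquad g=\mathbb E\{\mathbf 1_{\mathcal E_1}(X\Delta(p)\hat\theta-a^*)\}.$$
The two blocks are independent, and each product in $T_\alpha$ uses distinct slots. Hence $\mathbb E\{T_\alpha\mid\tilde p\}=(p-\tilde p)^\alpha$. Lemma 3(a) and (c) then give $\|g\|\le C/K$ under (An). Under (S$_r$) they give $\|g\|\le C\,\mathbb E\|\tilde p-p\|_1^r\le Ch^{-r/2}$.

On $\mathcal E_1$ we have $\Delta(p)\hat\theta-y^\circ\in D_J$, so (8) gives $\nabla U(a^*)^\top g=0$. Moreover,
$$\operatorname{err}(a)\le|\nabla U(a^*)^\top(a-a^*)|+(1+\Phi/2)\|a-a^*\|^2.$$
This proves (3) for $\mathbb E\,s[t]$, and (7) transfers it to $\mathbb E\,d[t]$.

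For (4), Lemma 3(a) and (11) show that on $\mathcal E_1\cap\mathcal E_2$,
$$\|\sigma[t]-a^*\|\le C\big(\|\tilde p-p\|_1+\|\hat p-p\|_1+h^{-1/2}\big).$$
The right side has mean square $O(1/h)$. The complementary event has probability $O(1/K)$, and $\sigma[t]$ is bounded.

For large $K$, the choice of $W$ gives the stated convergence times. The finitely many remaining values of $K$ are absorbed into the constant. $\square$

**Proof of Theorem 2.** For $t\ge W$, the sequence $s[t]$ is bounded, stationary and $W$-dependent. Its time average therefore converges almost surely to $\mathbb E\,s[W]$. By Step 5, this vector has error $O(1/K)$.

Cumulative injections and deliveries differ by $q[T]-q[0]$. For exact sources this is bounded and $d=s$, so we are done.

For noisy sources, $q_n[T]\le L+\max_{u<T}b_n[u]=o(T)$ almost surely. By (5) and the strong law for bounded martingale differences,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}e^{-\eta q_n[t]}\le\frac1{K(1-\rho)}\quad\text{almost surely}.$$
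By (6), every limit point $\bar a$ is within $C/K$ of $\mathbb E\,s[W]$. The function $\operatorname{err}$ is Lipschitz on $[0,s^{\max}]^N$, which completes the proof. $\square$

Theorem 4 is proved in Appendix B.

## 5. EXTENSION TO MULTI-HOP NETWORKS

**Network model and problem formulation:** There are now $N$ flows, each using its loop-free routes in a finite graph. We discard links that have zero rate in every state. Each route has a queue in front of each hop, and all but the first are called *relay queues*. Data cross at most one hop per slot. Each first queue is replenished by the exact rule of Algorithm 1, applied to the data it sends. It is therefore bounded and never short of data.

An action consists of a state, one of finitely many link-rate vectors for that state, and an assignment of each link to at most one route through it. Actions may be time-shared within a slot, and a hop may carry less than it is offered. Here $s^{\max}$ bounds the total service offered in a slot.

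Column $j$ of $X$ records the service that action $j$ offers to the last hops of each flow. Column $j$ of a new matrix $F$ records offered input minus offered output at each relay queue. By flow decomposition, the capacity region is
$$\{Xy:y\ge0,\ By=p,\ Fy=0\},$$
and $a^*$ maximizes $U$ over it.

Call $p$ **regular** if all $p_m>0$ and $p$ lies in no proper subspace of $\mathbb R^M$ of the form $\{By:y\in\mathbb R^I,\ Fy=0\}$, $I\subseteq\mathcal A$. The irregular distributions lie in finitely many hyperplanes and form a null subset of the simplex.

### 5.1 An Extrapolated Routing Algorithm

Add the constraint $Fy=0$ to $\mathrm P(v,I)$ and to $D_I$. For each $I$, fix a linear map $R:F\mathbb R^I\to\mathbb R^I$ with $BR=0$ and $FR=\mathrm{Id}$, if one exists. In (1), use $y^0(v)=(\mathrm{Id}-RF)\Delta(v)\tilde\theta$.

**Algorithm 2.** Fix an integer $h=h(K)\le K$ with $h/\ln K\to\infty$. An epoch starts in slot 0. In each later slot, a new epoch starts independently with probability $K^{-2}$. An epoch has three phases.

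1. *Priming.* Use a uniformly random available action in each slot. First, stop all first hops until the relay queues are empty. Then, on each route with $H$ hops, let hop $l$ carry a total of exactly $(H-l)h$ units. Every relay queue now holds $h$.

2. *Learning.* Idle for $2h$ slots. The first $h$ of them give $\tilde p$. Compute $I$ and $\theta(\cdot)$ as in Algorithm 1, and keep them for the epoch.

3. *Running.* In slot $t$, compute $\hat\theta[t]$ from (2), using the previous $h$ slots as the correction block. Let $Z[t]$ be the vector of relay backlogs minus $h$. Time-share the available actions with weights
$$\vartheta[t]=\hat\theta[t]-h^{-1}\Delta(\tilde p)^{-1}RZ[t].\tag{13}$$
If a required object is undefined, a weight is negative, or $\|Z[t]\|_\infty>h-s^{\max}$, idle for the rest of the epoch.

The weights in (13) sum to 1 in each state, because $BR=0$.

**THEOREM 5 (MULTI-HOP NETWORKS).** *Assume (An), exact sources and a regular $p$. Algorithm 2 drops no data, has total backlog $O(h)$ on every sample path, and converges in $O(h)$ slots.*

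*Proof.* In the running phase, each relay queue holds at most $2h$. Draining does not increase the total relay backlog, and refilling brings it to $h$ per relay queue. This proves the backlog bound. For the rest of the proof we may take $K$ large.

*Step 1): The earlier lemmas.* We have $p=By^\circ$ and $Fy^\circ=0$. By regularity, $B$ maps $\mathbb R^J\cap\ker F$ onto $\mathbb R^M$. So any $y\in\mathbb R^J$ can be corrected, without changing $Fy$, to satisfy $By=0$. Thus $R$ exists for $I=J$.

A small correction of $y^\circ$ likewise shows that $\mathrm P(\tilde p,J)$ is feasible on $\mathcal E_1$. The problem $\mathrm P(v,\mathcal A)$ is always feasible, by idling. The map $y^0$ is linear and bounded, with $By^0(v)=v$, $Fy^0(v)=0$ and $y^0(\tilde p)=\tilde y$. The proofs of Lemmas 1–3 and of (9)–(12) therefore apply unchanged. In addition, $F\Delta(p)\theta(p)=0$.

*Step 2): Reaching the running phase.* During priming, a given hop is offered at least the smallest positive link rate with probability bounded below, independently across slots. In either part of priming, once the upstream hops have finished, a hop finishes after $O(h)$ such offers. So the priming time is dominated by a sum of $O(h)$ independent geometric variables. It exceeds $C_2h$ with probability at most $e^{-h}$, for a suitable $C_2$.

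Fix $t\ge(C_2+2)h$. With probability $1-O(1/K)$, all of the following hold:

- the current epoch has age between $(C_2+2)h$ and $K^3$;
- its priming took at most $C_2h$ slots;
- its pilot block satisfies $\mathcal E_1$.

Condition on the epoch boundaries and on such a history up to the end of the pilot block. Later channel states are still i.i.d.

*Step 3): An ideal linear system.* From the start of the running phase, with $Z=0$, ignore the idling rule. Define the ideal system by (13) and
$$Z[u+1]=Z[u]+F\Delta(e_{\pi[u]})\vartheta[u].$$
It stays in $F\mathbb R^J$. On that space, $\Gamma=F\Delta(p)\Delta(\tilde p)^{-1}R$ satisfies $\|\Gamma-\mathrm{Id}\|\le1/4$. Thus $Q=\mathrm{Id}-\Gamma/h$ has norm at most $1-3/(4h)$, and
$$Z[u+1]=QZ[u]+F\Delta(p)\hat\theta[u]+\xi_u,\qquad\xi_u=F\Delta(e_{\pi[u]}-p)\vartheta[u].\tag{14}$$
The $\xi_u$ are martingale differences.

By Lemma 3(c), $\mathbb E\hat\theta[u]=\theta(p)+O(1/K)$. So (14) gives $\mathbb EZ[u]=O(h/K)$, and (13) gives $\mathbb E\vartheta[t]=\theta(p)+O(1/K)$. The ideal delivered vector $X\Delta(e_{\pi[t]})\vartheta[t]$ therefore has mean $a^*+O(1/K)$.

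*Step 4): The real system follows the ideal one.* Choose $c\in(0,1/2)$ so small that $\|Z\|\le ch$ makes the feedback term in (13) at most $\gamma/2$ in norm. By (11) and Lemma 3(a), we can choose $\varepsilon_0$ so that $\mathcal E_2$ also implies $\|F\Delta(p)\hat\theta\|\le c/4$.

Let $\tau$ be the first running slot in which $\|Z\|>ch$ or the correction block violates $\mathcal E_2$. Before $\tau$, the weights are nonnegative and every relay queue holds at least $s^{\max}$. So the real and ideal systems agree.

Unroll (14) up to a slot $u\le\tau$. The terms $F\Delta(p)\hat\theta$ contribute at most $ch/3$. The rest equals $\sum_{v<u}Q^{u-1-v}\xi_v\mathbf 1\{v<\tau\}$. The stopped differences are bounded by a constant, and $\sum_i\|Q^i\|^2\le4h/3$. By Azuma's inequality in each coordinate, this sum exceeds $ch/2$ in norm with probability at most $Ce^{-c'h}$, for some $c'>0$. A union bound, together with the first inequality in (12), gives
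$$\Pr\{\tau\le t\}\le CK^3e^{-c'h}$$
after decreasing $c'$ if necessary.

*Step 5): The exceptional paths.* The matrix $\Gamma_u=F\Delta(e_{\pi[u]})\Delta(\tilde p)^{-1}R$ is bounded, is independent of $Z[u]$, and has mean $\Gamma$. Hence
$$\mathbb E\|(\mathrm{Id}-\Gamma_u/h)Z[u]\|^2\le\Big(1-\frac3{2h}+\frac C{h^2}\Big)\mathbb E\|Z[u]\|^2\le\Big(1-\frac1h\Big)\mathbb E\|Z[u]\|^2.$$
Minkowski's inequality and (10) give $(\mathbb E\|Z[u]\|^2)^{1/2}\le ChC_1^k$. So the ideal delivered vector has $L^2$ norm at most $CC_1^k$.

By Cauchy–Schwarz, the real and ideal means differ by at most $CC_1^k(K^3e^{-c'h})^{1/2}$. This is $O(1/K)$, because $h/\ln K\to\infty$. Removing the conditioning gives $\mathbb E\,d[t]=a^*+O(1/K)$. $\square$

## 6. CONCLUSION

For finite single-hop networks with analytic, strongly concave utilities, a utility gap $O(1/K)$ is compatible with logarithmic backlog and logarithmic convergence of mean rates at every channel distribution. Both orders are optimal in general. With $C^{r+1}$ utilities, the optimal convergence exponent is $1/r$. We leave open a distributed, low-complexity implementation, and the multi-hop case with noisy sources or irregular distributions.

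## APPENDIX

### A. PROOF OF PROPOSITION 1

Take $w\in\mathbb C^M$ with all $|w_m|=1$. For each slot $u$ of the correction block, put $\zeta_u=w_{\pi[u]}-\sum_mw_m\tilde p_m$. Then $|\zeta_u|\le2$ and $|\sum_u\zeta_u|\le h\delta$.

Let $E_i$ be the $i$-th elementary symmetric polynomial of the $\zeta_u$. Expanding the products gives
$$E_i\Big/\binom hi=\sum_{|\alpha|=i}\frac{i!}{\alpha!}T_\alpha w^\alpha.\tag{15}$$
For complex $x$, we have $|1+x|^2\le\exp(2\operatorname{Re}x+|x|^2)$. Therefore
$$\Big|\prod_u(1+\lambda\zeta_u)\Big|\le\exp\big(|\lambda|h\delta+2h|\lambda|^2\big).$$
Set $D=\delta+2\sqrt{i/h}$ and $|\lambda|=i/(hD)$. The exponent is then
$$i\Big[\frac\delta D+\frac12\Big(\frac{2\sqrt{i/h}}D\Big)^2\Big]\le i.$$
Cauchy's estimate in $\lambda$ gives $|E_i|\le(ehD/i)^i$. Since $\binom hi\ge(h/i)^i$, the polynomial (15) has modulus at most $(eD)^i$ on the unit torus. Each of its coefficients obeys the same bound, and $i!/\alpha!\ge1$. $\square$

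### B. PROOF OF THEOREM 4

**Part (a).** Take one non-fading link of capacity 1, with a Poisson source. Suppose $\limsup_t\mathbb E\,q[t]=Q<\infty$, and let $i=\lceil2Q\rceil+1$. For large $t$, Markov's inequality gives $\Pr\{q[t]\le i\}\ge1/2$.

Given any history, the next $i+1$ slots have no arrivals with probability at least $e^{-a^{\max}(i+1)}$. When both events occur, at least one unit of capacity is lost. So the long-run mean loss is at least $e^{-a^{\max}(i+1)}/(2(i+1))$. If this is $O(1/K)$, then $Q=\Omega(\log K)$.

**Part (b).** Here $p$ is a scalar. With probability $p$, only link 1 can be served. Otherwise the state is *free*, and either link can be served. The total rate is at most 1, and $U_n(a)=\ln(1+a)$. Then $a_2^*=\min\{1/2,1-p\}$ and $a_1^*=1-a_2^*$.

*(i)* Let $g=\mathbf 1\{\pi[t]\text{ free}\}-d_2[t]\ge0$. Convergence by slot $t$ at $p=3/4$ gives $\mathbb E_{3/4}\,g\le C/\sqrt K$. Convergence at $p=1/4$ gives $\mathbb E_{1/4}\,g\ge1/4-C/\sqrt K$. The likelihood ratio of $t+1$ states is at most $3^{t+1}$. So
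$$1/4-C/\sqrt K\le3^{t+1}C/\sqrt K,$$
and $t=\Omega(\log K)$.

*(ii)* Suppose $W\le c\ln K$ for infinitely many $K$, where $c\ge1$. Put $\varepsilon=1/(8c)$ and $p=1/2-\varepsilon$. Take $t$ beyond the convergence times at both $1/2$ and $p$.

For $g=\mathbf 1\{\pi[t]\text{ free}\}-s_2[t]\ge0$, we have $\mathbb E_{1/2}\,g\le C/\sqrt K$. Since $g$ depends on only $W+1$ states,
$$\mathbb E_p\,g\le(1+2\varepsilon)^{W+1}C/\sqrt K=O(K^{-1/4}).$$
Hence $\mathbb E_p\,d_1[t]\le1-\mathbb E_p\,s_2[t]=p+o(1)$. This contradicts $a_1^*=1/2$.

*(iii)* The ratio $\sigma_2[t]/(1-p)$ is the conditional mean of $s_2[t]$ given the past states and a free current state. It is a function of the past states that does not involve $p$. For $p<1/2$ it estimates $1/(2(1-p))$. Clipping it to $[1/2,1]$ and inverting this relation gives an estimator of $p$. For $p>1/2$, the requested mean injection of link 1 estimates $p$ directly.

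In either case we obtain an estimator $\check p$, based on $T=t_K+1$ states, with mean-square error $O(1/K)$ at each point of an interval. On a set of positive measure, the constants are uniform. There, $\Pr_p\{|\check p-p|\le C/\sqrt K\}\ge1/2$ for a suitable $C$. On the other hand, Stirling's formula gives
$$\int_0^1\Pr\nolimits_p\Big\{|\check p-p|\le\frac C{\sqrt K}\Big\}dp\le\frac{2C}{\sqrt K}\sum_{i=0}^T\binom Ti\max_p\,p^i(1-p)^{T-i}=O\big(\sqrt{T/K}\big).$$
Hence $T=\Omega(K)$.

**Part (c).** With probability $p$, the two links share one unit of capacity. Otherwise neither can be served. Define
$$f_1(p)=\frac p2+\frac18\sum_{i\ge1}\frac{\sin(2^ip)}{i^22^{ir}},\qquad f_2(p)=p-f_1(p).$$
Both functions are $C^r$ on $\mathbb R$, vanish at 0, and have derivative in $[1/4,3/4]$. Let $U_n'=c-f_n^{-1}$ with $c>4a^{\max}$. These utilities are increasing and satisfy (S$_r$), with $4/3\le-U_n''\le4$. At the point $(f_1(p),f_2(p))$, the rates sum to $p$ and the marginal utilities agree. So this point is $a^*$.

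Suppose the family converges in $O(K^\nu)$ slots at every $p$, where $0<\nu<1/r$. The function $g_{K,t}(p)=\mathbb E_p\,d_1[t]$ is a polynomial. For each integer $C$, the set of $p\in[1/4,3/4]$ satisfying
$$|g_{K,t}(p)-f_1(p)|\le C/\sqrt K\quad\text{for all }K\text{ and all }t\ge CK^\nu\tag{16}$$
is therefore closed. These sets cover $[1/4,3/4]$, so by Baire's theorem one of them contains an interval. Let $\chi\ge0$ be smooth, supported inside that interval, and of integral 1.

Let $\lambda=2^i$. Every other frequency in $f_1$ differs from $\lambda$ by at least $\lambda/2$. The rapid decay of the Fourier transforms of $\chi$ and $p\chi$ gives
$$\int f_1\chi\sin(\lambda p)\,dp=\frac{\lambda^{-r}}{16\,i^2}+O(\lambda^{-r-1}).\tag{17}$$

Choose $r'$ with $r<r'<1/\nu$. Put $K=\lceil\lambda^{2r'}\rceil$, $t=\lceil CK^\nu\rceil$ and $g=g_{K,t}$. Since $0\le d_1[t]\le1$, summing over channel histories gives
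$$|g(z)|\le(|z|+|1-z|)^{t+1}\le\big(1+8(\operatorname{Im}z)^2\big)^{t+1}\qquad\text{for }\operatorname{Re}z\in[1/8,7/8].$$
Cauchy's estimate on discs of radius $1/(8\sqrt{t+1})$ gives $|g^{(l)}|\le C_l\,t^{l/2}$ on $[1/4,3/4]$. Integrating by parts $l$ times, for a large fixed $l$,
$$\int g\chi\sin(\lambda p)\,dp=O\big((\sqrt t/\lambda)^l\big)=O\big(\lambda^{-l(1-\nu r')}\big)=O(\lambda^{-r-1}).$$
By (16), this integral differs from the one in (17) by $O(\lambda^{-r'})$. This is a contradiction as $i\to\infty$. $\square$
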